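\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{definition}{Definition}
\newtheorem*{mainthm}{Main Theorem}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eBD}{\epsilon^{\mathrm{BD}}_{N,\theta}}
\newcommand{\eFV}{\epsilon^{\mathrm{FV}}_{N,\theta}}
\DeclareMathOperator{\sgn}{sgn}
\allowdisplaybreaks

\begin{document}

\title{Sharp Rates for the Mean Field Approximation of $N$-Player Stochastic Games with Singular Controls}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Cao, Guo and Lee showed that the optimal control of a one-dimensional mean field game (MFG) with velocity bound $\theta$ is an $O(N^{-1/2})$-Nash equilibrium of the $N$-player game with the same bound. Against controls of finite variation their error has a further, unquantified term $\epsilon_\theta$. This paper finds the optimal exponents in both $N$ and $\theta$, against all adapted deviations. We assume Lipschitz data, a bounded drift, positive control costs, a running cost bounded below, and i.i.d.\ initial states with more than two moments. (i) Under a weakened monotonicity condition, and without convexity, the error against controls of finite variation is $O(N^{-1/2}+\theta^{-1})$. (ii) If the Hamiltonian is convex in the state, the error in the bounded velocity game is $O(N^{-1})$ for each fixed $\theta$. (iii) If the condition in (i) is combined with smoothness, quantitative strict convexity and enough moments, the latter bound is uniform in $\theta$, and the error against controls of finite variation is $O(N^{-1}+\theta^{-1})$. Examples show that none of these exponents can be improved under the respective assumptions.
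\end{abstract}

\section{Introduction}

\IEEEPARstart{A}{mean} field game (MFG), in the sense of \cite{LL} and \cite{HMC}, replaces a stochastic game among many similar players by one control problem and a consistency condition. Its accuracy for the $N$-player game is measured by the Nash gap: the most a player can save by deviating while everybody else applies the MFG control. For regular controls, the classical bound on this gap is $O(N^{-1/2})$ \cite{HMC}. In linear-quadratic games it has been improved to $O(N^{-1})$ \cite{HY}; see also \cite{Liu}. In such games the cost of control is quadratic, so an error of size $N^{-1/2}$ in the control costs only its square.

With singular controls the cost of control is linear, and optimal controls are discontinuous. There is also a second parameter, the velocity bound $\theta$ used to approximate controls of finite variation. The purpose of this paper is to determine the order of the Nash gap in both parameters.

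\paragraph{Mean field approximation with singular controls}
Our starting point is the main theorem of Cao, Guo and Lee \cite{CGL}. It states that the optimal control of the MFG with velocity bound $\theta$ is an $O(N^{-1/2})$-Nash equilibrium (NE) of the $N$-player game of bounded velocity. It also states that this control is an $(O(N^{-1/2})+\epsilon_\theta)$-NE of the game of finite variation, where $\epsilon_\theta\to0$ at an unspecified rate. The running cost there is convex and monotone, and deviations are Markovian and nonincreasing in the player's state.

The order $N^{-1/2}$ was later obtained for partially reversible investment \cite{CG} and for finite-fuel capacity expansion \cite{CDGL}. Approximate equilibria of stationary games are constructed in \cite{CDF}, and the fuel follower game is compared with its MFG in \cite{GX}. For the model of \cite{CGL} we know of no earlier rate in $\theta$, no bound of order $N^{-1}$, and no lower bound.

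\paragraph{Our work}
We keep the model of \cite{CGL}, with positive control costs, a running cost bounded below and i.i.d.\ initial states, and we allow every adapted deviation. Under a condition weaker than monotonicity, we show that $\epsilon_\theta=O(\theta^{-1})$. This needs neither convexity nor smoothness. If the Hamiltonian is convex in the state, we improve $N^{-1/2}$ to $N^{-1}$ for each fixed $\theta$, still for Lipschitz data. If the first condition holds and the data are smooth and quantitatively strictly convex, the gap in the game of finite variation is $O(N^{-1}+\theta^{-1})$. One example attains this last order. A second family of examples shows that without convexity no power of $N$ better than $N^{-1/2}$ is possible.

The analysis has two main components. Theorem~\ref{thm:theta} compares control problems of bounded velocity and of finite variation, with error $O(\theta^{-1})$. Theorem~\ref{thm:stab} shows that, under convexity, the MFG control loses only $O(\rho^2)$ when the population is at distance $\rho$ from its prediction. For fixed $\theta$ the key is that the state spends time $O(\delta)$ where the marginal value is within $\delta$ of a switching level. Strict convexity of the value function is not enough for this, because the switching curves escape to infinity, where its curvature vanishes. We show that in that region the level is crossed transversally in time.

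\paragraph{Other related work}
Approximating singular controls by controls of bounded velocity is classical; see \cite{MT,LZ}, and \cite{FH} for MFGs. Uniformity of approximate equilibria with respect to initial states, a different question, is studied in \cite{DT}. Existence of MFG solutions is taken from \cite{Lacker}.

Several of our tools are borrowed. The entropy argument in Lemma~\ref{lem:entropy} follows \cite{JW,Lacker2}, the coupling in Lemma~\ref{lem:decouple} follows \cite{Sznitman} and \cite{CGL}, and the treatment of empirical measures on the line is standard \cite{BL}. Lemma~\ref{lem:smp} is a perturbed form of the sufficiency argument in the stochastic maximum principle \cite{YZ}. That a bound on the near-switching set yields a quadratic loss is familiar from classification \cite{AT} and bang-bang control \cite{WW}. There the bound is a hypothesis; here it is derived from the data.

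\section{Problem formulations and main results}

Fix $T,\sigma>0$, constants $\gamma_1,\gamma_2$, functions $b_0,f_0:\R^2\to\R$ and an initial law $\mu_0$. We call these the \emph{data}. Let $\mathcal P_1(\R)$ be the set of probability measures with a finite first moment, with the Wasserstein metric $D^1$. For $m\in\mathcal P_1(\R)$, put
\[
b(x,m)=\int b_0(x,y)\,m(dy),\qquad f(x,m)=\int f_0(x,y)\,m(dy).
\]
A \emph{flow} is a continuous map $\nu:[0,T]\to\mathcal P_1(\R)$. We write $M(\nu)=\int_0^T\!\int|y|\,\nu_t(dy)\,dt$.

A control of \emph{finite variation} is a pair $\xi=(\xi^+,\xi^-)$ of adapted, nondecreasing, c\`adl\`ag processes with $\xi^\pm_{0-}=0$ and $\E|\xi|<\infty$, where $|\xi|=\xi_T^++\xi_T^-$. It has \emph{bounded velocity} $\theta$ if $d\xi^\pm_t=\dot\xi^\pm_tdt$ with $0\le\dot\xi_t^\pm\le\theta$. A \emph{control function} is a Borel map $\varphi:[0,T]\times\R\to[-\theta,\theta]$. A player with state $x_t$ \emph{uses} $\varphi$ if $\dot\xi^\pm_t=\varphi(t,x_t)^\pm$.

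\subsection{The $N$-player games and the MFG}

\paragraph{$N$-player games}
Consider a filtered probability space with an $N$-dimensional Brownian motion $(W^1,\dots,W^N)$ and $\mathcal F_0$-measurable i.i.d.\ initial states $x^i_{0-}\sim\mu_0$. The states follow
\begin{equation}\label{eq:N}
dx^i_t=b(x^i_t,\mu^N_t)\,dt+\sigma\,dW^i_t+d\xi^{i+}_t-d\xi^{i-}_t,\qquad \mu^N_t=\frac1N\sum_{j=1}^N\delta_{x^j_t},
\end{equation}
and player $i$ minimizes
\[
J^{i,N}=\E\Big[\int_0^Tf(x^i_t,\mu^N_t)\,dt+\gamma_1\xi^{i+}_T+\gamma_2\xi^{i-}_T\Big].
\]
The game is called (N-FV) if all controls of finite variation are allowed, and (N-BD) if the velocity is bounded by $\theta$.

\begin{definition}[Nash gaps]
Let $\varphi$ be a control function, and let $J^N_*$ be the cost of player $1$ when all players use $\varphi$. A \emph{deviation} is any adapted solution of \eqref{eq:N}, on any space as above, in which players $2,\dots,N$ use $\varphi$. Set
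\[
\eFV=J^N_*-\inf J^{1,N},
\]
where the infimum is over all deviations. Define $\eBD$ in the same way, with $\xi^1$ restricted to bounded velocity $\theta$.
\end{definition}

Clearly $0\le\eBD\le\eFV$. By symmetry, $\varphi$ is an $\eBD$-NE of (N-BD) and an $\eFV$-NE of (N-FV). Markovian, path-dependent and open-loop deviations are all covered.

\paragraph{MFG of bounded velocity}
Given a flow $\nu$, a single player has dynamics and cost
\begin{equation}\label{eq:control}
\begin{aligned}
dx_t&=b(x_t,\nu_t)\,dt+\sigma\,dW_t+d\xi^+_t-d\xi^-_t,\qquad x_{0-}\sim\mu_0,\\
J(\xi|\nu)&=\E\Big[\int_0^Tf(x_t,\nu_t)\,dt+\gamma_1\xi^+_T+\gamma_2\xi^-_T\Big].
\end{aligned}
\end{equation}
Let $V_\theta(\nu)$ and $V_\infty(\nu)$ be the infima of $J(\xi|\nu)$ over controls of bounded velocity $\theta$ and of finite variation, on all filtered spaces. Write $J(\varphi|\nu)$ for the cost of using $\varphi$.

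\begin{definition}
A \emph{solution of (MFG-BD)} is a control function $\varphi$ and a flow $\mu$ such that $J(\varphi|\mu)=V_\theta(\mu)$ and $\mu_t$ is the law of $X_t$, where
\begin{equation}\label{eq:X}
dX_t=\big(b(X_t,\mu_t)+\varphi(t,X_t)\big)dt+\sigma\,dW_t,\qquad X_0\sim\mu_0.
\end{equation}
\end{definition}

\subsection{Main results}

\subsubsection{Technical assumptions}
The first two assumptions are in force throughout.
\begin{itemize}
\item[(A1)] $b_0$ is bounded, $b_0$ and $f_0$ are Lipschitz, and $\mu_0$ has a finite moment of some order $q>2$.
\item[(A2)] $\gamma_1,\gamma_2>0$, and $f_0$ is bounded below. After adding a constant, we take $f_0\ge0$.
\end{itemize}
Let $Lip(b_0)$ and $Lip(f_0)>0$ be Lipschitz constants in each variable. Let $L$ bound these constants and $|b_0|$, and put $K=T\,Lip(f_0)\,e^{T\,Lip(b_0)}$. The remaining assumptions are used only where stated.
\begin{itemize}
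\item[(A3)] There is $C_0$ such that $\int f(x,m)\,m(dx)\ge f(0,m)-C_0$ for all $m\in\mathcal P_1(\R)$.
\item[(A4)] (Convexity) The map $x\mapsto f_0(x,y)+p\,b_0(x,y)$ is convex for all $y\in\R$ and $|p|\le K$.
\item[(A5)] (Strict convexity) $b_0$ and $f_0$ are $C^2$ with bounded second derivatives. There are $\lambda,k>0$ such that $\mu_0$ has a finite moment of order $k+1$ and
\[
\partial_{xx}(f_0+p\,b_0)(x,y)\ge\lambda(1+|x|+|y|)^{-k}\qquad\text{for all }x,y\in\R,\ |p|\le K.
\]
\end{itemize}

A solution of (MFG-BD) exists for every $\theta$ by \cite[Theorem 2.1]{Lacker}. That theorem applies because the data are Lipschitz, $\mu_0$ has a second moment, the action set is a compact interval, and the drift is affine and the cost convex in the action. We do not need uniqueness.

\begin{mainthm}
Assume \emph{(A1)--(A2)}. Let $N\ge2$ and $\theta\ge1$, and let $(\varphi,\mu)$ be any solution of \emph{(MFG-BD)}. Below, $C$ depends only on the data, while $C_\theta$ may also depend on $\theta$ and on the solution.
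\begin{itemize}
\item[a)] Under \emph{(A3)},
\[
\eBD\le\frac C{\sqrt N},\qquad \eFV\le C\Big(\frac1{\sqrt N}+\frac1\theta\Big).
\]
\item[b)] Under \emph{(A4)}, $\eBD\le C_\theta/N$.
\item[c)] Under \emph{(A3)} and \emph{(A5)},
\[
\eBD\le\frac CN,\qquad \eFV\le C\Big(\frac1N+\frac1\theta\Big).
\]
\item[d)] There are data satisfying \emph{(A1)--(A5)}, constants $c,N_0,\theta_0>0$, and a solution for each $\theta$, such that
\[
\eBD\ge\frac cN,\qquad\eFV\ge c\Big(\frac1N+\frac1\theta\Big)\qquad\text{for }N\ge N_0,\ \theta\ge\theta_0.
\]
\item[e)] For every $\delta>0$ there are smooth data satisfying \emph{(A1)--(A3)}, constants $c,N_0>0$, and a solution for each $\theta$, such that $\eBD\ge cN^{-1/2-\delta}$ for $N\ge N_0$ and $\theta\ge1$.
\end{itemize}
\end{mainthm}

In the setting of c), the choice $\theta=N$ gives an $O(1/N)$-NE of (N-FV). By d), a velocity bound of smaller order does not suffice in general.

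\begin{remark}[Comparison with the assumptions of \cite{CGL}]\normalfont
The monotonicity condition $\int(f(x,m)-f(x,m'))(m-m')(dx)\ge0$ of \cite{CGL} implies (A3): take $m'=\delta_0$ and use $f_0\ge0$. Every bounded $f_0$ also satisfies (A3). Part a) uses none of the convexity, smoothness and rationality assumptions of \cite{CGL}.

If $b_0$ does not depend on $x$, then (A4) is just convexity of the running cost, as assumed in \cite{CGL}; for example, b) then covers $f_0=|x-y|$. If $b_0$ depends on $x$, then (A4) is a stronger requirement. Assumption (A5) implies (A4).

Assumption (A2) is not made in \cite{CGL}, where only $\gamma_1+\gamma_2>0$ is required. Some such restriction is needed for (N-FV). If $\gamma_1<0$, or if $b_0=0$, $f_0=x$ and $T>\gamma_2$, then large jumps make $\eFV$ infinite. Finally, \cite{CGL} states its theorem for permutation invariant initial states with second moments, whereas we require independence and $q>2$.
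\end{remark}

\section{Derivation of the Main Theorem}

We first study the control problems, then the stability of the MFG control, and finally the $N$-player games. The following classical facts are used, with $a$ a bounded Borel function.
\begin{itemize}
\item[(F1)] The equation $dx_t=a(t,x_t)dt+\sigma dW_t$ in $\R^d$ has a pathwise unique strong solution \cite{Ver}. For $d=1$, its transition density from $(0,x)$ to $(t,y)$ is positive and at most $Ct^{-1/2}e^{-c(x-y)^2/t}$, with constants depending on $\|a\|_\infty,\sigma,T$ \cite{Aronson}.
\item[(F2)] If $w\in W^{1,2}_{4,\mathrm{loc}}$ solves $\partial_tw+\frac{\sigma^2}2\partial_{xx}w+a\,\partial_xw=S$ on a rectangle, then on smaller rectangles a H\"older norm of $\partial_xw$ is at most $C(\|w\|_\infty+\|S\|_\infty)$. Heat potentials of bounded functions belong to $W^{1,2}_{4,\mathrm{loc}}$ and have continuous $x$-derivatives \cite[Ch.~IV]{LSU}. It\^o's formula holds for functions of this class along processes with bounded drift and volatility $\sigma$ \cite[Sec.~2.10]{Krylov}.
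\item[(F3)] Let $z\ge0$ be continuous on $[0,T]\times\R$, with $\partial_xz\in L^2_{\mathrm{loc}}$, and suppose that $\partial_tz+\frac{\sigma^2}2\partial_{xx}z+\partial_x(az)-Lz\le0$ weakly. If $z(t_0,x_0)=0$ with $t_0<T$, then $z=0$ on $[t_0,T]\times\R$. This is the strong minimum principle given by the weak Harnack inequality \cite{Trudinger}.
\item[(F4)] If $\omega\ge0$ is bounded and $\omega(t)\le At^{-\beta}+B\int_0^t(t-s)^{-1/2}\omega(s)\,ds$ on $(0,T]$, with $0\le\beta<1$, then $\omega(t)\le C(B,T,\beta)At^{-\beta}$ \cite[Sec.~7.1]{Henry}.
\end{itemize}

\subsection{Control problems}

In this subsection, constants depend only on the data. Pushing in both directions at once only adds cost. We therefore identify a control of bounded velocity with $\alpha_t=\dot\xi^+_t-\dot\xi^-_t\in[-\theta,\theta]$, at cost rate $\ell(\alpha)=\gamma_1\alpha^++\gamma_2\alpha^-$. Define
\begin{align*}
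H(p)&=\min_{|\alpha|\le\theta}\{\alpha p+\ell(\alpha)\}=-\theta\big[(p-\gamma_2)^++(p+\gamma_1)^-\big],\\
r(\alpha,p)&=\alpha p+\ell(\alpha)-H(p),\qquad d(p)=\min\{|p+\gamma_1|,|p-\gamma_2|\}.
\end{align*}
The function $r(\cdot,p)$ is convex and piecewise linear, with slopes $p-\gamma_2$ and $p+\gamma_1$. Hence, for $\alpha,\alpha^*\in[-\theta,\theta]$,
\begin{equation}\label{eq:regret}
r(\alpha^*,p)=0\quad\Longrightarrow\quad r(\alpha,p)\ge d(p)\,|\alpha-\alpha^*|.
\end{equation}
The HJB equation for a flow $\nu$ is
\begin{equation}\label{eq:HJB}
\partial_tv+\tfrac{\sigma^2}2\partial_{xx}v+b(x,\nu_t)\partial_xv+H(\partial_xv)+f(x,\nu_t)=0,\qquad v(T,\cdot)=0.
\end{equation}

\begin{proposition}\label{prop:control}
Equation \eqref{eq:HJB} has a solution $v\in C^{1,2}$ such that $u=\partial_xv$ belongs to $W^{1,2}_{4,\mathrm{loc}}$, $\partial_xu$ is bounded, and $|u|\le K$. It is the value function of the bounded velocity problem, and every control function $\psi$ with $r(\psi,u)=0$ is optimal.

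If $dx_t=(b(x_t,\nu_t)+e_t+\alpha_t)dt+\sigma dW_t$ with adapted $|e_t|\le2L$ and $|\alpha_t|\le\theta$, then
\begin{equation}\label{eq:ID}
\int_0^T\!\big[f(x_t,\nu_t)+\ell(\alpha_t)\big]dt=v(0,x_0)+\int_0^T\!\big[r(\alpha_t,u)+e_tu\big]dt+\sigma\int_0^T\!u\,dW_t,
\end{equation}
where $u$ is evaluated at $(t,x_t)$. If moreover $r(\alpha_t,u(t,x_t))=0$, then for every $j\ge1$,
\begin{equation}\label{eq:mom}
\Big\|\sup_t|x_t|+\int_0^T|\alpha_t|\,dt\Big\|_{L^j}\le C_j\big(1+M(\nu)+\|x_0\|_{L^j}\big),
\end{equation}
with $C_j$ independent of $\theta$.
\end{proposition}

\begin{proof}
Let $P_t$ be the semigroup of $\sigma W$, and write $b_s=b(\cdot,\nu_s)$ and $f_s=f(\cdot,\nu_s)$. Since $\|\partial_xP_tg\|_\infty\le Ct^{-1/2}\|g\|_\infty$, the equation
\[
u(t)=\int_t^T\Big\{P_{s-t}\partial_xf_s+\partial_xP_{s-t}\big[b_su(s)+H(u(s))\big]\Big\}ds
\]
has a bounded continuous solution, by contraction in an exponentially weighted supremum norm. The bound $[\partial_xP_tg]_{C^{1/2}}\le Ct^{-3/4}\|g\|_\infty$ shows that $u$ is uniformly $\frac12$-H\"older in $x$. The bound $\|\partial_{xx}P_tg\|_\infty\le Ct^{-3/4}[g]_{C^{1/2}}$ then shows that $\partial_xu$ is bounded. So $u$ is the heat potential of a bounded function, and (F2) applies. The function $v(t)=\int_t^TP_{s-t}[f_s+b_su(s)+H(u(s))]\,ds$ satisfies $\partial_xv=u$ and is a $C^{1,2}$ solution of \eqref{eq:HJB}.

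It\^o's formula gives \eqref{eq:ID}, and its analogue from any initial time. Taking $e=0$ identifies $v$ as the value function and shows that $\psi$ is optimal. For a fixed control process, the cost is $K$-Lipschitz in the initial state by Gronwall's inequality. Hence $|u|\le K$.

The zero control gives $v(0,x)\le C(1+M(\nu)+|x|)$. If $r=0$, then \eqref{eq:ID} and $f\ge0$ give
\[
\min(\gamma_1,\gamma_2)\int_0^T|\alpha_t|\,dt\le v(0,x_0)+2LKT+\sigma\int_0^Tu\,dW_t.
\]
Now \eqref{eq:mom} follows from the Burkholder--Davis--Gundy inequality and the state equation.
\end{proof}

The uniform bound \eqref{eq:mom} leads to a rate in $\theta$.

\begin{theorem}\label{thm:theta}
For every flow $\nu$ and every $\theta\ge1$,
\[
0\le V_\theta(\nu)-V_\infty(\nu)\le\frac{C(1+M(\nu)^2)}\theta.
\]
\end{theorem}

\begin{proof}
Let $\xi$ be a control of finite variation, extended by zero to negative times. Define
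\[
\eta^\pm_t=\inf_{0\le s\le t}\{\xi^\pm_{s-}+\theta(t-s)\}.
\]
These processes are adapted, nondecreasing and $\theta$-Lipschitz, with $\eta^\pm_0=0$ and $\eta^\pm\le\xi^\pm$. Put $\tau=|\xi|/\theta$. Treating $s\ge t-\tau$ and $s<t-\tau$ separately, we find $\eta^\pm_t\ge\xi^\pm_{(t-\tau)-}$. Therefore
\[
\int_0^T(\xi^\pm_t-\eta^\pm_t)\,dt\le\xi^\pm_T\min(T,\tau).
\]
By Gronwall's inequality, the states controlled by $\xi$ and $\eta$ differ by at most $e^{LT}|\xi|\min(T,\tau)$ in $L^1(0,T)$. The control cost of $\eta$ does not exceed that of $\xi$. Thus
\begin{equation}\label{eq:track}
V_\theta(\nu)\le J(\xi|\nu)+C\,\E\big[|\xi|\min(T,|\xi|/\theta)\big].
\end{equation}
By dominated convergence, $V_{\theta}(\nu)\downarrow V_\infty(\nu)$ as $\theta\to\infty$.

Now apply \eqref{eq:track} to an optimal control for another velocity bound $\theta'$. By \eqref{eq:mom},
\[
V_\theta(\nu)\le V_{\theta'}(\nu)+C(1+M(\nu)^2)/\theta,
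\]
with $C$ independent of $\theta'$. Let $\theta'\to\infty$.
\end{proof}

\subsection{Game (MFG-BD)}

Fix a solution $(\varphi,\mu)$. From now on, $v$ and $u$ are those of Proposition~\ref{prop:control} for $\nu=\mu$.

\begin{proposition}\label{prop:mfg}
We have $r(\varphi,u)=0$ almost everywhere. Under \emph{(A3)}, $M(\mu)$ is bounded by a constant depending only on the data.
\end{proposition}

\begin{proof}
Optimality and \eqref{eq:ID} give $\E\int_0^Tr(\varphi,u)(t,X_t)\,dt=0$, and $X_t$ has a positive density for $t>0$. This proves the first claim. By (A3) and comparison with the zero control,
\[
\int_0^Tf(0,\mu_t)\,dt-C_0T+\E\int_0^T\ell(\varphi(t,X_t))\,dt\le V_\theta(\mu)\le\int_0^Tf(0,\mu_t)\,dt+C.
\]
So $\E\int_0^T|\varphi(t,X_t)|\,dt\le C$, and \eqref{eq:X} gives the second claim.
\end{proof}

We change $\varphi$ on a null set so that $r(\varphi,u)=0$ everywhere. This affects none of the costs above, because the state of a player who uses $\varphi$ has bounded drift and hence a density at positive times.

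In what follows, $C$ and $c$ are positive constants that depend on the data and on an upper bound for $M(\mu)$. \emph{Under (A3) they therefore depend only on the data}, and this is the only use of (A3). By \eqref{eq:mom}, $\E\sup_t|X_t|^q\le C$.

Since $\partial_xu=0$ a.e.\ on $\{d(u)=0\}$, we have $\partial_x[H(u)]=\varphi\,\partial_xu$ a.e. Differentiating \eqref{eq:HJB} gives
\begin{equation}\label{eq:u}
\partial_tu+\tfrac{\sigma^2}2\partial_{xx}u+a\,\partial_xu+g=0\quad\text{a.e.},
\end{equation}
where
\[
a(t,x)=b(x,\mu_t)+\varphi(t,x),\qquad g(t,x)=\partial_xf(x,\mu_t)+u(t,x)\,\partial_xb(x,\mu_t).
\]

\begin{lemma}\label{lem:smp}
Let $\nu$ be a flow and $s\in[0,T)$. Let $\hat x$ and $x$ follow the dynamics in \eqref{eq:control} on $[s,T]$ with the same Brownian motion, $\hat x$ using $\varphi$ and $x$ using a control $\alpha$ of bounded velocity. Put $h=x-\hat x$, and suppose that $h_s$ is bounded. Define
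\begin{align*}
Y_t&=u(t,\hat x_t),\qquad \Phi_t=f(\cdot,\mu_t)+Y_tb(\cdot,\mu_t),\qquad \Psi_t=f(\cdot,\nu_t)+Y_tb(\cdot,\nu_t)-\Phi_t,\\
R_t&=\Phi_t(x_t)-\Phi_t(\hat x_t)-\Phi_t'(\hat x_t)h_t,\\
U_t&=\Psi_t(x_t)-\Psi_t(\hat x_t)+h_t\big(b(\hat x_t,\nu_t)-b(\hat x_t,\mu_t)\big)\partial_xu(t,\hat x_t).
\end{align*}
Then the expected cost of $x$ on $[s,T]$ minus that of $\hat x$, both under $\nu$, is at least
\[
\E[Y_sh_s]+\E\int_s^T(R_t+U_t)\,dt.
\]
\end{lemma}

\begin{proof}
By \eqref{eq:u} and It\^o's formula,
\[
dY_t=\big[-\Phi_t'(\hat x_t)+\big(b(\hat x_t,\nu_t)-b(\hat x_t,\mu_t)\big)\partial_xu\big]dt+\sigma\,\partial_xu\,dW_t,\qquad Y_T=0.
\]
The process $h$ is bounded, with $\dot h_t=b(x_t,\nu_t)-b(\hat x_t,\nu_t)+\alpha_t-\varphi(t,\hat x_t)$. Add $0=\E[Y_sh_s]+\E\int_s^Td(Y_th_t)$ to the difference of the costs. The result is $\E[Y_sh_s]+\E\int_s^T(R_t+U_t+r(\alpha_t,Y_t))\,dt$, and $r\ge0$.
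\end{proof}

Under (A4), define $m_\pm=\lim_{x\to\pm\infty}f_0(x,0)/x$. Since $f_0\ge0$, we have $m_-\le0\le m_+$.

\begin{proposition}\label{prop:convex}
Assume \emph{(A4)}. Then $u$ is nondecreasing and $\varphi$ is nonincreasing in $x$. As $x\to\pm\infty$, $u(t,x)\to m_\pm(T-t)$ uniformly in $t$. If $m_-<m_+$, then $\partial_xu>0$ on $[0,T)\times\R$.
\end{proposition}

\begin{proof}
Apply Lemma~\ref{lem:smp} with $\nu=\mu$ to the optimal processes started from two points $y,y'$. Then $U=0$ and $R\ge0$, so $v(s,y')\ge v(s,y)+u(s,y)(y'-y)$. Hence $v$ is convex, and $z=\partial_xu\ge0$.

The functions $f(\cdot,\mu_t)\pm Kb(\cdot,\mu_t)$ are convex and differ from $f_0(\cdot,0)$ by bounded functions. Their derivatives therefore increase from $m_-$ to $m_+$. Moreover,
\[
g=\frac{K+u}{2K}\,\partial_x(f+Kb)+\frac{K-u}{2K}\,\partial_x(f-Kb).
\]
It follows that $m_-\le g\le m_+$, that $g(t,x)\to m_\pm$ as $x\to\pm\infty$, and that $\partial_xg\ge z\,\partial_xb\ge-Lz$ in distributions.

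By \eqref{eq:u}, $u(t,x)=\E\int_t^Tg(s,X^{t,x}_s)\,ds$, where $X^{t,x}$ has the bounded drift $a$ and starts from $x$ at time $t$. Dominated convergence gives the limits of $u$, and Dini's theorem makes them uniform.

If $m_-=m_+=0$, then $u=0$ and $\varphi=0$. Otherwise $u(t,\cdot)$ is nonconstant for every $t<T$. Differentiating \eqref{eq:u} shows that $z$ satisfies the inequality in (F3), so $z>0$ for $t<T$. Every selection of minimizers in $H(p)$ is nonincreasing in $p$. Hence $\varphi(t,\cdot)$ is nonincreasing for $t<T$, while $\varphi(T,\cdot)=0$.
\end{proof}

Next we bound the time spent near the switching levels.

\begin{proposition}\label{prop:margin}
Assume \emph{(A4)}. Let $dx_t=\tilde a(t,x_t)dt+\sigma dW_t$, with any initial law and any Borel drift $|\tilde a|\le L+\theta$. Then
\[
\E\int_0^T\one\{d(u(t,x_t))\le\delta\}\,dt\le C_\theta\,\delta\qquad\text{for all }\delta>0,
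\]
where $C_\theta$ does not depend on $\tilde a$ or on the initial law.
\end{proposition}

\begin{proof}
By symmetry it suffices to treat $Z_\delta=\{|u-\gamma_2|\le\delta\}$, and we may assume that $\delta$ is small. Recall that $u\le m_+(T-t)$. If $m_+T\le\gamma_2$, then $Z_\delta\subset\{t\le T\delta/\gamma_2\}$, and we are done. Otherwise $t_1=T-\gamma_2/m_+$ lies in $(0,T)$. Fix $\tau>0$ with $\tau<t_1<T-\tau$.

\emph{Step 1. The coefficients are Lipschitz in time away from $t=0$.}
Let $\mathsf p_t$ be the density of $\mu_t$, and let $\mathsf G_t$ be the kernel of $P_t$. Duhamel's formula reads
\[
\mathsf p_t=\mathsf G_t*\mu_0-\int_0^t\partial_x\mathsf G_{t-s}*(a(s,\cdot)\mathsf p_s)\,ds.
\]
Fix $h>0$ and put $\omega(t)=\|\mathsf p_t(\cdot+h)-\mathsf p_t\|_{L^1}$. Monotonicity gives $\int|\varphi(s,x+h)-\varphi(s,x)|\,dx\le2\theta h$, and (F1) gives $\|\mathsf p_s\|_\infty\le C_\theta s^{-1/2}$. So the $L^1$ norm of the increment of $a(s,\cdot)\mathsf p_s$ is at most $C_\theta(\omega(s)+hs^{-1/2})$. Consequently,
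\[
\omega(t)\le C_\theta ht^{-1/2}+C_\theta\int_0^t(t-s)^{-1/2}\omega(s)\,ds.
\]
By (F4), $\mathsf p_t$ has total variation at most $C_\theta t^{-1/2}$. For smooth $\psi$ with bounded derivatives, an integration by parts now gives
\[
\Big|\frac d{dt}\int\psi\,d\mu_t\Big|=\Big|\int\big(a\psi'+\tfrac{\sigma^2}2\psi''\big)\mathsf p_t\,dx\Big|\le C_\theta\,t^{-1/2}\|\psi'\|_\infty.
\]
By mollification, $b(x,\mu_t)$ and $f(x,\mu_t)$ are Lipschitz in $t\in[\tau/2,T]$, uniformly in $x$.

\emph{Step 2. As $x\to\infty$, $\partial_tu(t,x)\to-m_+$ uniformly on $[\tau,T-\tau]$.}
For $0<h<\tau/2$, let $w^h(t,x)=(v(t+h,x)-v(t,x))/h$. The function $H$ is $\theta$-Lipschitz. So by \eqref{eq:HJB} and Step 1, on $[\tau/2,T-\tau/2]\times\R$ we have
\[
\partial_tw^h+\tfrac{\sigma^2}2\partial_{xx}w^h+a^h\partial_xw^h=S^h,\qquad |a^h|\le L+\theta,\quad|S^h|\le C_\theta.
\]
Equation \eqref{eq:HJB} also shows that $\partial_tv+f(x,\mu_t)$ is bounded. Hence $|w^h(t,x)+f(y,\mu_0)|\le C_\theta$ whenever $|x-y|\le2$. Apply (F2) to $w^h+f(y,\mu_0)$ for each fixed $y$. The functions $\partial_xw^h$, which are the time difference quotients of $u$, are then bounded and H\"older on $[\tau,T-\tau]\times\R$, uniformly in $h$. Thus $\partial_tu$ exists and is uniformly continuous there. It is therefore uniformly approximated by difference quotients, and these tend to $-m_+$ as $x\to\infty$ by Proposition~\ref{prop:convex}.

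\emph{Step 3. Conclusion.}
Note that $m_+(T-t)-\gamma_2=m_+(t_1-t)$ and $m_-\le0$. By Proposition~\ref{prop:convex} and Step 2, there is $A$ such that, for all small $\delta$,
\[
Z_\delta\subset\big([0,T-\tau]\times[-A,A]\big)\cup\big([\tau,T-\tau]\times(A,\infty)\big),
\]
and $\partial_tu\le-m_+/2$ on the second set. Let $\tilde{\mathsf p}_t$ be the density of $x_t$.

On the first set $\partial_xu$ has a positive minimum. So for each $t$ the section of $Z_\delta$ there has length at most $C_\theta\delta$, and this set contributes at most $C_\theta\delta\int_0^T\|\tilde{\mathsf p}_t\|_\infty dt$. On the second set, for each $x$ the section of $Z_\delta$ has length at most $4\delta/m_+$. This set contributes at most $(4\delta/m_+)\int_\R\sup_{\tau\le t\le T}\tilde{\mathsf p}_t(x)\,dx$. By (F1), both integrals are at most $C_\theta$.
\end{proof}

We can now estimate the loss from using $\varphi$ against the wrong flow. Fix $q'\in(2,q)$, and set
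\[
\rho(\nu)=\Big(\int_0^TD^1(\nu_t,\mu_t)^{q'}dt\Big)^{1/q'},\qquad \Lambda(\nu)=J(\varphi|\nu)-V_\theta(\nu).
\]

\begin{theorem}\label{thm:stab}
Let $\nu$ be any flow. Under \emph{(A4)}, $\Lambda(\nu)\le C_\theta\,\rho(\nu)^2$. Under \emph{(A5)}, $\Lambda(\nu)\le C\rho(\nu)^2$.
\end{theorem}

\begin{proof}
Write $\rho=\rho(\nu)$ and $\delta_t=D^1(\nu_t,\mu_t)$, and let
\[
G(t,x)=f(x,\nu_t)-f(x,\mu_t)+u(t,x)\big(b(x,\nu_t)-b(x,\mu_t)\big).
\]
Then $|G(t,x)|\le C\delta_t$. Let $x$ be the state under the flow $\nu$ and a control $\alpha$. Identity \eqref{eq:ID} for the flow $\mu$, with $e_t=b(x_t,\nu_t)-b(x_t,\mu_t)$, gives
\begin{equation}\label{eq:G}
J(\alpha|\nu)=V_\theta(\mu)+\E\int_0^T\big[G(t,x_t)+r(\alpha_t,u(t,x_t))\big]dt.
\end{equation}
In particular, $\Lambda(\nu)\le C\rho$. In the rest of the proof, $\alpha$ is given by an optimal control function for $\nu$, as in Proposition~\ref{prop:control}.

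\emph{Under (A4).}
The fixed point argument of Proposition~\ref{prop:control} gives a solution $w\in W^{1,2}_{4,\mathrm{loc}}$, with bounded gradient, of
\[
\partial_tw+\tfrac{\sigma^2}2\partial_{xx}w+\big(b(x,\nu_t)+\varphi\big)\partial_xw+G=0,\qquad w(T,\cdot)=0.
\]
It satisfies
\[
\|\partial_xw(t)\|_\infty\le C_\theta\int_t^T(s-t)^{-1/2}\big(\|\partial_xw(s)\|_\infty+\delta_s\big)ds.
\]
Since $q'>2$, H\"older's inequality and (F4) give $|\partial_xw|\le B\rho$, with $B$ independent of $\nu$. By It\^o's formula,
\[
\E\int_0^TG(t,x_t)\,dt=\E\,w(0,x_0)+\E\int_0^T\big(\alpha_t-\varphi(t,x_t)\big)\partial_xw(t,x_t)\,dt.
\]
The same computation for a player who uses $\varphi$ gives $J(\varphi|\nu)=V_\theta(\mu)+\E\,w(0,x_0)$. Hence, by \eqref{eq:G}, \eqref{eq:regret} and Proposition~\ref{prop:margin},
\begin{align*}
\Lambda(\nu)&\le\E\int_0^T|\alpha_t-\varphi(t,x_t)|\,\big(B\rho-d(u(t,x_t))\big)\,dt\\
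&\le2\theta B\rho\;\E\int_0^T\one\{d(u(t,x_t))\le B\rho\}\,dt\le C_\theta\rho^2.
\end{align*}

\emph{Under (A5).}
Since $\Lambda(\nu)\le C\rho$, we may assume that $\rho\le1$. Then $M(\nu)\le C$. For a fixed control process, the state is twice differentiable in its initial value, with both derivatives bounded in terms of the data. So the cost has second derivative at most $C$, and the infimum $v$ is semiconcave with the same constant. Thus $0\le\partial_xu\le C$, uniformly in $\theta$.

Apply Lemma~\ref{lem:smp} with $s=0$ and $h_0=0$. Since $\partial_xf_0$ and $\partial_xb_0$ are Lipschitz in $y$, we have $|U_t|\le C\delta_t|h_t|$. The first moments of $\mu_t$ are bounded, so (A5) gives $\Phi_t''(z)\ge c(1+|z|)^{-k}$. Using this bound for $|z-\hat x_t|\le1$, and convexity elsewhere, we get
\[
R_t\ge\frac{c\,h_t^2}{\Theta_t},\qquad\Theta_t=(1+|\hat x_t|)^k(1+|h_t|).
\]
By Young's inequality,
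\[
\Lambda(\nu)\le\E\int_0^T\Big(C\delta_t|h_t|-\frac{c\,h_t^2}{\Theta_t}\Big)dt\le C\int_0^T\delta_t^2\,\E\Theta_t\,dt.
\]
Finally, use \eqref{eq:mom} with $j=k+1$. It applies to $x$ with the flow $\nu$ and $e=0$. It applies to $\hat x$ with the flow $\mu$ and $e_t=b(\hat x_t,\nu_t)-b(\hat x_t,\mu_t)$. Therefore $\E\Theta_t\le C$, and $\Lambda(\nu)\le C\rho^2$.
\end{proof}

\subsection{Proof of the Main Theorem}

Consider a deviation. Put $n=N-1$ and $\mu^{-}_t=\frac1n\sum_{j\ge2}\delta_{x^j_t}$. Let $F_t$ be the distribution function of $\mu_t$. By the moment bound,
\begin{equation}\label{eq:tail}
\varsigma_t(y):=F_t(y)(1-F_t(y))\le C(1+|y|)^{-q}.
\end{equation}
Recall that on the line $D^1$ is the $L^1$ distance between distribution functions. The first of two lemmas requires no regularity or monotonicity of $\varphi$.

\begin{lemma}\label{lem:entropy}
For every deviation, $\sup_t\E D^1(\mu^-_t,\mu_t)\le C/\sqrt N$.
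\end{lemma}

\begin{proof}
For $j\ge2$, let $e^j_t=b(x^j_t,\mu^N_t)-b(x^j_t,\mu_t)$, so that $|e^j_t|\le2L$. Let $Q$ be obtained from the original measure $P$ by the Girsanov transformation that removes these drifts. By (F1), under $Q$ the processes $x^2,\dots,x^N$ are independent copies of $X$. The relative entropy of $P$ with respect to $Q$ on $\mathcal F_t$ is
\[
\mathcal H_t=\frac1{2\sigma^2}\sum_{j\ge2}\E\int_0^t|e^j_s|^2ds.
\]
We use the inequality $\E Z\le\mathcal H_t+\log\E_Qe^Z$, valid for bounded $\mathcal F_t$-measurable $Z$.

The variable $Ne^j_t$ is a sum of $N$ terms bounded by $2L$. Under $Q$ and given $x^j_t$, those with index other than $1$ and $j$ are independent and centered. Hoeffding's inequality gives $\E_Q\exp(cN|e^j_t|^2)\le2$ for a small $c$ depending only on $L$. So $cN\,\E|e^j_t|^2\le\mathcal H_t+\log2$, and Gronwall's inequality gives $\mathcal H_T\le C$.

Let $F^-_t$ be the distribution function of $\mu^-_t$. Since $e^z\le1+z+z^2$ for $|z|\le1$, we have for $0<\beta\le1$
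\[
\E_Q\exp\big(\beta n|F^-_t(y)-F_t(y)|\big)\le2\exp\big(n\varsigma_t(y)\beta^2\big).
\]
The choice $\beta=\min\{1,(n\varsigma_t(y))^{-1/2}\}$ yields
\[
\E|F^-_t(y)-F_t(y)|\le C\Big(\frac1n+\sqrt{\frac{\varsigma_t(y)}n}\Big).
\]
By \eqref{eq:tail} and $q>2$, the integral over $|y|\le\sqrt n$ is at most $C/\sqrt n$. The integral of the left side over $|y|>\sqrt n$ is at most $n^{-1/2}(\max_{j\ge2}\E|x^j_t|^2+\E|X_t|^2)$. These moments are bounded, by \eqref{eq:mom} with $e=e^j$.
\end{proof}

Estimate \eqref{eq:mom} also shows that $J^N_*\le C$. To bound the gaps, it suffices to consider deviations with $J^{1,N}\le J^N_*$. For these, (A2) gives
\begin{equation}\label{eq:dev}
\E|\xi^1|+\E\sup_t|x^1_t|\le C.
\end{equation}

The second lemma reduces the game to a control problem with a random flow, at a cost $O(1/N)$. Let $y^2,\dots,y^N$ be the strong solution of the system without player $1$:
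\[
dy^j_t=\big(b(y^j_t,\nu^N_t)+\varphi(t,y^j_t)\big)dt+\sigma dW^j_t,\qquad y^j_0=x^j_{0-},\qquad\nu^N_t=\frac1n\sum_{j\ge2}\delta_{y^j_t}.
\]
The law of $\nu^N$ does not depend on the deviation.

\begin{lemma}\label{lem:decouple}
Suppose that $\varphi$ is nonincreasing in $x$. Then $\E\rho(\nu^N)^2\le C/N$, and
\[
\eBD\le\E\Lambda(\nu^N)+\frac CN,\qquad\eFV\le\E\Lambda(\nu^N)+\frac CN+\frac C\theta.
\]
\end{lemma}

\begin{proof}
Suppose that $x$ and $y$ have the same initial value and noise, with drifts $\beta_t+\varphi(t,x_t)$ and $\beta'_t+\varphi(t,y_t)$. Differentiating $|x-y|$ and using the monotonicity of $\varphi$ gives
\begin{equation}\label{eq:contract}
|x_t-y_t|+\int_0^t|\varphi(s,x_s)-\varphi(s,y_s)|\,ds\le\int_0^t|\beta_s-\beta'_s|\,ds.
\end{equation}

\emph{Step 1. Size of $\rho(\nu^N)$.}
Let $X^j$ solve \eqref{eq:X} with initial value $x^j_{0-}$ and noise $W^j$. Let $\bar\nu_t$ be the empirical measure of $X^2_t,\dots,X^N_t$. The Minkowski and Marcinkiewicz--Zygmund inequalities, with \eqref{eq:tail} and $q'<q$, give
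\[
\|D^1(\bar\nu_t,\mu_t)\|_{L^{q'}}\le\frac C{\sqrt n}\int\varsigma_t(y)^{1/q'}dy\le\frac C{\sqrt n}.
\]
Also $D^1(\nu^N_t,\mu_t)\le\max_j|y^j_t-X^j_t|+D^1(\bar\nu_t,\mu_t)$. By \eqref{eq:contract} and Gronwall's inequality,
\[
\max_j|y^j_t-X^j_t|\le C\int_0^TD^1(\bar\nu_s,\mu_s)\,ds.
\]
Hence $\rho(\nu^N)\le C\rho(\bar\nu)$, which proves the first claim. It follows that $\E M(\nu^N)^2\le C$.

\emph{Step 2. Influence of player 1.}
Since $b_0$ is bounded, $|b(x,\mu^N_t)-b(x,\mu^-_t)|\le2L/N$. So \eqref{eq:contract} and Gronwall's inequality give $\max_{j\ge2}|x^j_t-y^j_t|\le C/N$, whatever player $1$ does. Thus, for all $x$,
\begin{equation}\label{eq:coef}
\begin{aligned}
|b(x,\mu^N_t)-b(x,\nu^N_t)|&\le\frac CN,\\
|f(x,\mu^N_t)-f(x,\nu^N_t)|&\le\frac CN\Big(1+|x^1_t|+\int|y|\,\nu^N_t(dy)\Big).
\end{aligned}
\end{equation}

\emph{Step 3. Conditioning.}
Let $\mathcal G$ be generated by $x^j_{0-}$ and the entire paths $W^j$, $j\ge2$. The flow $\nu^N$ is $\mathcal G$-measurable, and $x^1_{0-}$ is independent of $\mathcal G$. The increments of $W^1$ after time $t$ are independent of $\mathcal F_t\vee\mathcal G$. Therefore, under its regular conditional law given $\mathcal G$, the triple $(x^1_{0-},W^1,\xi^1)$ is almost surely admissible for \eqref{eq:control} with the flow $\nu^N$.

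Let $\tilde x$ be the corresponding state. By \eqref{eq:coef} and Gronwall's inequality, $|\tilde x-x^1|\le C/N$. Together with \eqref{eq:dev} and \eqref{eq:coef}, this gives
\[
J^{1,N}\ge\E V_\theta(\nu^N)-C/N
\]
for deviations of bounded velocity. For deviations of finite variation, it gives
\[
J^{1,N}\ge\E V_\infty(\nu^N)-C/N\ge\E V_\theta(\nu^N)-C/N-C/\theta,
\]
where the last step is Theorem~\ref{thm:theta}.

Finally, suppose that player $1$ uses $\varphi$. Let $\hat x$ solve
\[
d\hat x_t=\big(b(\hat x_t,\nu^N_t)+\varphi(t,\hat x_t)\big)dt+\sigma dW^1_t,\qquad\hat x_0=x^1_{0-}.
\]
It exists by (F1), applied to $(\hat x,y^2,\dots,y^N)$, and its conditional cost under $\nu^N$ is $J(\varphi|\nu^N)$. By \eqref{eq:contract}, \eqref{eq:coef} and Gronwall's inequality,
\[
\sup_t|x^1_t-\hat x_t|+\int_0^T|\varphi(t,x^1_t)-\varphi(t,\hat x_t)|\,dt\le\frac CN.
\]
Hence $J^N_*\le\E J(\varphi|\nu^N)+C/N$. Subtracting the lower bounds on $J^{1,N}$ completes the proof.
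\end{proof}

\paragraph{Proof of Main Theorem a)}
Convexity of $D^1$ gives
\[
D^1(\mu^N_t,\mu_t)\le D^1(\mu^-_t,\mu_t)+\frac{|x^1_t|+\E|X_t|}N.
\]
By Lemma~\ref{lem:entropy} and \eqref{eq:dev}, $\E\int_0^TD^1(\mu^N_t,\mu_t)\,dt\le C/\sqrt N$. When player $1$ uses $\varphi$, identity \eqref{eq:ID} with $e_t=b(x^1_t,\mu^N_t)-b(x^1_t,\mu_t)$ therefore gives
\[
J^N_*\le V_\theta(\mu)+C/\sqrt N.
\]
For a deviation, let $\tilde x$ solve \eqref{eq:control} with the flow $\mu$ and the inputs $(x^1_{0-},W^1,\xi^1)$. Then $\sup_t|\tilde x_t-x^1_t|\le C\int_0^TD^1(\mu^N_t,\mu_t)\,dt$, and so
\[
J^{1,N}\ge J(\xi^1|\mu)-C/\sqrt N.
\]
If $\xi^1$ has bounded velocity, then $J(\xi^1|\mu)\ge V_\theta(\mu)$. In general, $J(\xi^1|\mu)\ge V_\theta(\mu)-C/\theta$ by Theorem~\ref{thm:theta}. By Proposition~\ref{prop:mfg}, all constants depend only on the data. \hfill$\square$

\paragraph{Proof of Main Theorem b) and c)}
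In both cases $\varphi$ is nonincreasing by Proposition~\ref{prop:convex}, so Lemma~\ref{lem:decouple} applies. Theorem~\ref{thm:stab} gives $\E\Lambda(\nu^N)\le C_\theta/N$ under (A4), and $\E\Lambda(\nu^N)\le C/N$ under (A5). In c), the constants depend only on the data by Proposition~\ref{prop:mfg}. \hfill$\square$

\paragraph{Proof of Main Theorem d)}
Take $T=\sigma=1$, $\gamma_1=\gamma_2=\frac18$, $b_0=0$, and
\[
f_0(x,y)=\zeta(x)+\tfrac14\chi(x)\chi(y),\qquad \zeta(x)=\sqrt{1+x^2},\quad\chi(x)=\arctan x.
\]
Let $\mu_0$ be uniform on $[-A,A]$, where $A\ge1$ is a large constant chosen below, and set $\theta_0=A^2$. The cost is Lipschitz, positive and monotone, and $\partial_{xx}f_0\ge(1-\frac\pi4)(1+x^2)^{-3/2}$. So (A1)--(A5) hold.

Let $v$ be the value function for the running cost $\zeta$. It is even, so $u=\partial_xv$ is odd, and so is the optimal control function $\varphi=-\theta\sgn(u)\one\{|u|>\frac18\}$. The resulting laws $\mu_t$ are symmetric. Hence $f(x,\mu_t)=\zeta(x)$, and $(\varphi,\mu)$ solves (MFG-BD).

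Let $\theta\ge\theta_0$, and let $X^x$ be the solution of \eqref{eq:X} started from $x$. Pathwise uniqueness and monotonicity of $\varphi$ give
\begin{equation}\label{eq:order}
0\le X^{x'}_t-X^x_t\le x'-x\qquad\text{for }x\le x'.
\end{equation}

\emph{Step 1. Two bounds that are uniform in $A$ and $\theta$.}
Since $\zeta''\le1$, we have $|u(t,x)|\le|x|$, so $\varphi=0$ on $[-\frac18,\frac18]$. On the event $\sup_t|W_t|<\frac1{16}$, neither $X^0$ nor $X^{1/16}$ is controlled. By \eqref{eq:order} and $\E\chi(X^0_t)=0$, the mean $\E\chi(X^x_t)$ is nonnegative for $x\ge0$, and exceeds a positive absolute constant for $x\ge\frac1{16}$. So there is an absolute constant $c_0>0$ with
\[
c_0\le\omega(t):=\E[\sgn(X_0)\chi(X_t)]\le\pi/2.
\]
For $|x|\le A$, pushing toward the origin at full speed for time $|x|/\theta$ shows that $v(0,x)\le|x|/8+3$. Put $I=\E\int_0^1|X^x_t|\,dt$. For every $t$, the total control of $X^x$ is at least $|x|-|X^x_t|-|W_t|$. So $v(0,x)\ge I+(|x|-I-1)/8$, and hence $I\le4$. By Markov's inequality,
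\[
\int_0^1\E\chi'(X_t)\,dt\ge\tfrac12\chi'(8)=\tfrac1{130}.
\]
Define $\Gamma(t)=\E\chi'(X_t)-\frac1{2A}\E[\chi(X^A_t)-\chi(X^{-A}_t)]$. For $A$ large enough,
\begin{equation}\label{eq:pos}
\int_0^1\omega(t)\Gamma(t)\,dt\ge\frac{c_0}{130}-\frac{\pi^2}{4A}\ge\frac{c_0}{260}.
\end{equation}

\emph{Step 2. The bound $c/N$.}
For a constant $|\varepsilon|\le1$, the control function $\varphi(t,\cdot+\varepsilon)$ produces from $x$ the state $X^{x+\varepsilon}-\varepsilon$. Recall that $u(0,x)=\E\int_0^1\zeta'(X^x_t)\,dt$. With running cost $\zeta$, this control costs at most
\[
v(0,x+\varepsilon)-\varepsilon u(0,x+\varepsilon)+\varepsilon^2/2\le v(0,x)+\varepsilon^2/2,
\]
by convexity of $v$. A Taylor expansion, a shift of the integration variable and \eqref{eq:order} give, uniformly in $\theta$ and $t$,
\[
\frac1{2A}\int_{-A}^A\E\big[\chi(X^{x+\varepsilon}_t-\varepsilon)-\chi(X^x_t)\big]dx=-\varepsilon\Gamma(t)+O(\varepsilon^2).
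\]
Let player $1$ use this control with $\varepsilon=\frac\kappa N\sum_{j\ge2}\sgn(x^j_0)$, where $0<\kappa\le1$. Since $b_0=0$, the other states are independent copies of $X$, independent of $(x^1_0,W^1)$. With $S_t=\frac1N\sum_{j\ge2}\chi(x^j_t)$, we have
\[
\E\varepsilon^2\le\frac{\kappa^2}N,\qquad\E[\varepsilon S_t]=\frac{\kappa(N-1)}{N^2}\,\omega(t).
\]
The self-interaction term $\chi(x^1_t)^2/(4N)$ changes by at most $C|\varepsilon|/N$. Therefore
\[
J^{1,N}-J^N_*\le\frac{C\kappa^2}N+\frac{C\kappa}{N^{3/2}}-\frac{\kappa(N-1)}{4N^2}\int_0^1\omega(t)\Gamma(t)\,dt.
\]
By \eqref{eq:pos}, a small fixed $\kappa$ gives $\eBD\ge c/N$ for $N\ge N_0$. Neither $c$ nor $N_0$ depends on $\theta\ge\theta_0$.

\emph{Step 3. The bound $c/\theta$.}
Choose $\bar x>1$ and a smooth $\psi\ge0$ such that $\psi=2$ on $(-\infty,1]$, $\psi=0$ on $[\bar x,\infty)$, and $|\psi''|\le\frac14$. We also require $A\ge2(\bar x+1)$. Put $\Pi(t,z)=t/8+(1-t)\psi(z)\ge0$. Since $\zeta'\ge-1$ everywhere and $\zeta'\ge\frac12$ on $[1,\infty)$,
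\[
\partial_t\Pi+\tfrac12\partial_{zz}\Pi\le\tfrac14-\psi\le\zeta'-\tfrac14.
\]
Fix $x\ge\bar x+1$, and let $(\xi^+,\xi^-)$ be the control of $X^x$. Replace $\xi^-_t$ by $\max(\xi^-_t,1)$ for $t\ge0$, so that the first unit of downward control is spent at time $0$. The new state is $X^x-\eta$, where $\eta_t=(1-\xi^-_t)^+\ge(1-\theta t)^+$. While $\eta_t>0$, it is at least $Z_t=x-1+W_t$. By convexity, the saving with running cost $\zeta$ is at least
\[
\E\int_0^1\eta_t\,\zeta'(Z_t)\,dt-\tfrac18\E\eta_1.
\]
Apply It\^o's formula to $\eta_t\Pi(t,Z_t)$. The process $\eta$ is nonincreasing, $\Pi(0,Z_0)=0$, and $\Pi(1,\cdot)=\frac18$. So $\frac18\E\eta_1\le\E\int_0^1\eta_t(\zeta'(Z_t)-\frac14)\,dt$. The saving is thus at least $\frac14\int_0^1(1-\theta t)^+dt=1/(8\theta)$.

Let player $1$ make this change when $x^1_{0-}\ge\bar x+1$, an event of probability at least $\frac14$. Her state remains independent of the centered variable $S_t$, and the self-interaction term is $O(1/N)$. Hence $\eFV\ge1/(32\theta)-C/N$. Step 2 also gives $\eFV\ge c/N$. A suitable convex combination of these two bounds proves d). \hfill$\square$

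\paragraph{Proof of Main Theorem e)}
Take $T=\sigma=\gamma_1=\gamma_2=1$ and $b_0=0$, and let $\mu_0$ be the standard normal law. Fix an integer $l\ge2$ with $1/(2l)\le\delta$, and set
\[
\vartheta(t)=1-\Big(\frac{1-e^{-t/2}}{1-e^{-1/2}}\Big)^l.
\]
Then $0\le\vartheta\le1$, $\vartheta(1)=0$, and $1-\vartheta(t)\le Ct^l$. For $X_t=X_0+W_t$ and $i\ge0$, we have $\E\cos(\sqrt i\,X_t)=e^{-i(1+t)/2}$. Both $\vartheta$ and $\vartheta'$ are polynomials in $e^{-t/2}$. So there are finite linear combinations of cosines $Q_0,Q_1$ with $\E Q_0(X_t)=\vartheta(t)$ and $\E Q_1(X_t)=\vartheta'(t)$.

Choose $\psi\in C_c^\infty(\R)$ with $|\psi'|\le1$ and $\psi'=1$ on $[-2,2]$. With $\chi=\arctan$, define
\[
f_0(x,y)=C_1-\psi(x)Q_1(y)-\tfrac12\psi''(x)Q_0(y)+\chi(x)\sin y.
\]
This function is smooth, bounded and Lipschitz, and it is positive for large $C_1$. So (A1)--(A3) hold. Let $\mu_t$ be the law of $X_t$. The function $v(t,x)=C_1(1-t)+\vartheta(t)\psi(x)$ has $|\partial_xv|\le1$ and solves \eqref{eq:HJB} for this flow and every $\theta$. By \eqref{eq:ID}, the pair $(0,\mu)$ solves (MFG-BD).

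Put $S_t=\frac1N\sum_{j\ge2}\sin x^j_t$ and $X^1_t=x^1_0+W^1_t$. For $0<h\le\frac12$, consider the control
\[
\alpha_t=-\one\{t\le h,\ |X^1_t|\le1\},\qquad\tilde x_t=X^1_t+\int_0^t\alpha_s\,ds.
\]
Whenever $\alpha_t\ne0$ we have $|\tilde x_t|\le2$, and so $r(\alpha_t,\partial_xv(t,\tilde x_t))=1-\vartheta(t)$. By \eqref{eq:ID},
\[
J(\alpha|\mu)-V_\theta(\mu)\le Ch^{l+1}.
\]
Let player $1$ use $\alpha$ on the event $\{S_0>0\}$, and no control otherwise. Reflecting the paths of all other players preserves their law, and exchanges this event with its complement up to a null set. The part of $f_0$ that is even in $y$ therefore contributes half its mean on this event. Also $\E[\one\{S_0>0\}S_t]=e^{-t/2}\E S_0^+$. By independence,
\[
J^{1,N}-J^N_*\le\tfrac12\big(J(\alpha|\mu)-V_\theta(\mu)\big)-\E S_0^+\int_0^1e^{-t/2}\,\E\big[\chi(X^1_t)-\chi(\tilde x_t)\big]dt+\frac CN.
\]
The central limit theorem gives $\E S^+_0\ge c/\sqrt N$ for large $N$. The difference $\chi(X^1_t)-\chi(\tilde x_t)$ is nonnegative, and on the event $\sup_s|X^1_s|\le1$ it is at least $ch$ for $t\ge\frac12$. Hence
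\[
\eBD\ge\frac{ch}{\sqrt N}-Ch^{l+1}-\frac CN.
\]
Take $h=\kappa N^{-1/(2l)}$ with a small fixed $\kappa>0$. Then $\eBD\ge cN^{-1/2-1/(2l)}$ for all large $N$, uniformly in $\theta\ge1$. \hfill$\square$

\end{document}
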